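# SHARP CONDITIONS ON MONOTONE METRICS FOR STOCHASTIC FORWARD-DOUGLAS-RACHFORD SPLITTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the fixed metric in the stochastic forward-Douglas-Rachford method of Cevher, Vũ and Yurtsever can be replaced by a deterministic monotone sequence lying between two strongly positive operators $U_-\preceq U_+$. We assume the usual step-size bound and unbiased noise of summable variance. The method has a plain form and a rescaled form, and the latter contains ADMM. The plain form converges weakly almost surely for every increasing sequence, which answers a question of these authors. In each of the three other cases, convergence holds for all problems and sequences if and only if $U_+-U_-$ is of trace class. In infinite dimension and without noise, the worst-case amplification of the squared primal-dual error by the rescaled form is exactly the Fredholm determinant of $U_-^{-1}U_+$. When the cocoercive operator is strongly monotone, the exact condition for the rescaled form with decreasing metrics becomes compactness of $U_+-U_-$.

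**Key words.** monotone inclusion, operator splitting, variable metric, ADMM, lower bound, trace class

**AMS subject classifications.** 47H05, 47B10, 49M27, 90C25

## 1. Introduction

Forward-Douglas-Rachford splitting [4, 8] finds a zero of the sum of two maximally monotone operators and a cocoercive one. Cevher, Vũ and Yurtsever [5] introduced its stochastic version (SFDR) and proved weak almost sure convergence for a fixed preconditioner, or metric. In [19, Remark 8] they left open the extension to variable metrics in the sense of Combettes and Vũ [7], where the metrics are bounded and essentially increasing.

Two forms of the method appear in [5]. The *plain form* [5, Algorithm 1] stores one governing vector. The *rescaled form* [5, Algorithm 6] stores a primal and a dual vector, and it contains the alternating direction method of multipliers (ADMM). The unrelaxed forms agree when the metric is constant, and they differ when it varies.

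The variable-parameter convergence results for Douglas-Rachford type methods in [1, 2, 10, 13, 14, 15] use hypotheses under which the changes of the metric are summable in norm. A bounded monotone sequence of matrices has this property, but the sum can grow with the dimension. We ask what this costs, and what remains true in Hilbert space. The step size is absorbed into the metric throughout.

**Problem 1.** Let $\mathcal H$ be a real separable Hilbert space, and let $U_-\preceq U_+$ be bounded, self-adjoint, strongly positive operators on $\mathcal H$. Let $A$ and $B$ be maximally monotone, and let $Q\colon\mathcal H\to\mathcal H$ satisfy, for some $\beta>1/2$,
$$\langle x-y\mid Qx-Qy\rangle\ge\beta\,\langle Qx-Qy\mid U_+(Qx-Qy)\rangle\qquad(x,y\in\mathcal H).\tag{1}$$
Find a point of the set
$$\mathcal Z=\{(x,u)\mid u\in Bx,\ -u-Qx\in Ax\},$$
assumed nonempty, using deterministic self-adjoint metrics $U_-\preceq U_n\preceq U_+$.

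The table gives the exact condition on $U_+-U_-$ for weak almost sure convergence on all problems and all monotone sequences of the stated kind. The noise is unbiased and has summable variance.

| | increasing $(U_n)$ | decreasing $(U_n)$ |
|---|---|---|
| plain form | no condition | trace class |
| rescaled form | trace class | trace class |
| rescaled form, $Q$ strongly monotone | not determined here | compact |

The counterexamples are noise-free, and $A$ and $B$ are normal cones of subspaces. They are also quantitative in finite dimension. For ADMM in $\mathbb R^{2d}$, doubling each of $d$ penalty parameters once can multiply the squared primal-dual error by nearly $2^d$, and never by more. On the positive side, a one-line modification of the plain form converges for every decreasing sequence.

Section 2 collects the basic estimates. Section 3 contains the convergence theorem, Section 4 the lower bounds, and Section 5 the strongly monotone case.

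## 2. Notation and preliminary results

For $U\succeq0$ we write $\langle x\mid y\rangle_U=\langle Ux\mid y\rangle$ and $\|x\|_U^2=\langle Ux\mid x\rangle$. For strongly positive $U$, the resolvent $J_{UA}=(\mathrm{Id}+UA)^{-1}$ is everywhere defined and nonexpansive for $\|\cdot\|_{U^{-1}}$ [7, Lemma 3.7]. If $A=N_W$ is the normal cone of a closed subspace $W$, it is the projector onto $W$ in that norm.

The sequence $(U_n)$ is *increasing* if $U_n\preceq U_{n+1}$ for all $n$, and *decreasing* if the reverse holds. Bounded monotone sequences of self-adjoint operators converge strongly, that is, pointwise.

The substitutions
$$x\to U_-^{-1/2}x,\quad u\to U_-^{1/2}u,\quad U_n\to U_-^{-1/2}U_nU_-^{-1/2},\quad A\to U_-^{1/2}AU_-^{1/2},$$
with $B$ and $Q$ treated like $A$, preserve Problem 1, the algorithms below, and the error $\Phi_n$ defined below. We may therefore assume $U_-=\mathrm{Id}$ when convenient.

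Each algorithm uses square integrable estimates $r_n$. It produces square integrable random vectors $(x_n,u_n)$ with $u_n\in Bx_n$, together with
$$y_n=J_{U_nA}(x_n-U_nu_n-U_nr_n).\tag{2}$$
Let $\mathbf E_n$ denote conditional expectation given $\mathcal F_n=\sigma((x_k,u_k)_{k\le n})$. Our standing assumption is the one made in [5, Theorem 4]: almost surely,
$$\mathbf E_nr_n=Qx_n\quad\text{and}\quad\sum_n\sigma_n^2<\infty,\qquad\text{where }\sigma_n^2=\mathbf E_n\|r_n-Qx_n\|^2_{U_+}.\tag{3}$$

Fix $\alpha\in\,]1/(2\beta),1[$ and put $\theta=2-1/(\alpha\beta)>0$. Given $(x^*,u^*)\in\mathcal Z$, define
$$F_U(z)=\|z-x^*-Uu^*\|^2_{U^{-1}},\qquad\Phi_n=\|x_n-x^*\|^2_{U_n^{-1}}+\|u_n-u^*\|^2_{U_n},$$
$$b_n=\langle x_n-x^*\mid u_n-u^*\rangle,\qquad g_n=\langle x_n-x^*\mid Qx_n-Qx^*\rangle,\qquad\delta_n=\mathbf E_n\|x_n-y_n\|^2_{U_n^{-1}}.$$
All these quantities are nonnegative, and $F_{U_n}(x_n+U_nu_n)=\Phi_n+2b_n$.

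**Lemma 1** ([17]). *Let $X_n,Y_n,s_n,t_n$ be nonnegative and $\mathcal F_n$-measurable. Suppose that, almost surely, $\sum(s_n+t_n)<\infty$ and $\mathbf E_nX_{n+1}\le(1+t_n)X_n-Y_n+s_n$. Then, almost surely, $(X_n)$ converges and $\sum Y_n<\infty$.*

The next estimate is the fixed-metric computation of [5, 8], arranged to serve both forms.

**Lemma 2.** *For $\lambda>0$ and $w=x_n+U_nu_n+\lambda(y_n-x_n)$,*
$$\mathbf E_nF_{U_n}(w)\le\Phi_n+2(1-\lambda)b_n-\lambda(2-\lambda-\alpha)\delta_n-\lambda\theta g_n+2\lambda\sigma_n^2.$$

*Proof.* We drop the index $n$, and set $z=x+Uu$ and $z^*=x^*+Uu^*$. Since $U^{-1}(x-y)-u-r\in Ay$ and $-u^*-Qx^*\in Ax^*$,
$$\begin{aligned}\langle z-z^*\mid x-y\rangle_{U^{-1}}&=\|x-y\|^2_{U^{-1}}+b+\langle y-x^*\mid U^{-1}(x-y)-u+u^*\rangle\\&\ge\|x-y\|^2_{U^{-1}}+b+\langle y-x^*\mid r-Qx^*\rangle.\end{aligned}$$
Expanding the square gives
$$F_U(w)\le\Phi+2(1-\lambda)b-\lambda(2-\lambda)\|x-y\|_{U^{-1}}^2-2\lambda\langle y-x^*\mid r-Qx^*\rangle.$$
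By Young's inequality and (1),
$$-2\langle y-x^*\mid Qx-Qx^*\rangle\le\alpha\|x-y\|^2_{U^{-1}}+\alpha^{-1}\|Qx-Qx^*\|_U^2-2g\le\alpha\|x-y\|^2_{U^{-1}}-\theta g.$$
Let $\hat y$ be given by (2) with $Qx$ in place of $r$. It is $\mathcal F_n$-measurable, and $\|y-\hat y\|_{U^{-1}}\le\|r-Qx\|_U$. Hence
$$-\mathbf E_n\langle y-x^*\mid r-Qx\rangle=-\mathbf E_n\langle y-\hat y\mid r-Qx\rangle\le\sigma^2 .$$
The last three displays give the claim. ∎

**Lemma 3.** *Let $\tau\in\{0,1\}$. Suppose that $(U_n)$ converges strongly, that $\delta_n\to0$ almost surely, and that $(\Phi_n+2\tau b_n)$ converges almost surely for each $(x^*,u^*)\in\mathcal Z$. Then $(x_n,u_n)$ converges weakly almost surely to a $\mathcal Z$-valued random vector.*

*Proof.* We follow the quasi-Fejér arguments of [6, 7]. Put $\xi_n=(x_n,u_n)$ and
$$\Sigma_n(x,u)=(U_n^{-1}x+\tau u,\ \tau x+U_nu).$$
The operators $\Sigma_n$ are positive and uniformly bounded. If $U_n\to U$ strongly, then $U_n^{-1}-U^{-1}=U_n^{-1}(U-U_n)U^{-1}\to0$ strongly. So $\Sigma_n$ converges strongly to the corresponding operator $\Sigma$.

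For $\xi^*=(x^*,u^*)$ we have $\Phi_n+2\tau b_n=\|\xi_n-\xi^*\|^2_{\Sigma_n}$. Using a countable dense subset of $\mathcal Z$, we find an event of probability one on which this sequence converges for every $\xi^*\in\mathcal Z$, and on which
$$\|x_n-\hat y_n\|^2_{U_n^{-1}}\le2\delta_n+2\sigma_n^2\to0.$$
We work on this event. Since $b_n\ge0$, the sequence $(\xi_n)$ is bounded.

The operator $\mathcal M(x,u)=(Ax+Qx+u)\times(B^{-1}u-x)$ is maximally monotone, so its graph is sequentially weak-strong closed [3]. Its zero set is $\mathcal Z$, and
$$\big(U_n^{-1}(x_n-\hat y_n)+Q\hat y_n-Qx_n,\ x_n-\hat y_n\big)\in\mathcal M(\hat y_n,u_n).$$
The left side tends to $0$. Thus every weak cluster point of $(\xi_n)$ lies in $\mathcal Z$.

Let $\xi$ and $\xi'$ be two such points. Expanding $\|\xi_n-\xi\|^2_{\Sigma_n}-\|\xi_n-\xi'\|^2_{\Sigma_n}$ shows that $\langle\xi_n\mid\Sigma(\xi-\xi')\rangle$ converges. Hence $\|\xi-\xi'\|^2_\Sigma=0$. The cross term in this expression is nonnegative because $B$ is monotone, so $\xi=\xi'$. The limit is measurable since $\mathcal H$ is separable. ∎

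If $U_+-U_-$ is of trace class, let $k_1\ge k_2\ge\cdots$ be the positive eigenvalues of $U_-^{-1/2}(U_+-U_-)U_-^{-1/2}$, and set
$$\Delta=\det(U_-^{-1}U_+)=\prod_i(1+k_i).$$
Otherwise set $\Delta=+\infty$.

**Lemma 4.** *Let $(U_n)$ be monotone.*

(i) *If $\Delta<\infty$, there are numbers $\rho_n\ge1$ with $\rho_n^{-1}U_n\preceq U_{n+1}\preceq\rho_nU_n$ and $\prod_n\rho_n\le\Delta$.*

(ii) *If $U_+-U_-$ is compact, then $(U_n)$ converges in norm.*

*Proof.* Assume $U_-=\mathrm{Id}$.

(i): Let $\mathrm{Id}\preceq S\preceq T\preceq U_+$. Then $S^{-1/2}TS^{-1/2}$ is the identity plus a positive trace class operator, so its norm is at most its determinant. The determinant is multiplicative [18, Chapter 3]. Hence $T\preceq(\det T/\det S)\,S$ and $1\le\det S\le\det T\le\Delta$. Let $\rho_n$ be the larger of $\det U_n$ and $\det U_{n+1}$ divided by the smaller. The product of these ratios telescopes.

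(ii): Let $U$ be the strong limit, let $C=U_+-U_-$, and choose the sign in $R_n=\pm(U_n-U)$ so that $0\preceq R_n\preceq C$. For every orthogonal projector $\Pi$ of finite rank,
$$\|R_n^{1/2}\|\le\|R_n^{1/2}\Pi\|+\|C^{1/2}(\mathrm{Id}-\Pi)\|.$$
The first term tends to $0$, and the second is arbitrarily small for suitable $\Pi$. ∎

## 3. Weak almost sure convergence with variable metrics

### 3.1. The two forms of the method

The initial points below are square integrable. For some $\varepsilon>0$, the relaxation parameters satisfy
$$\varepsilon\le\lambda_n\le2-\alpha-\varepsilon.\tag{4}$$

> **Algorithm 1** (plain SFDR). Given $z_0$, for $n=0,1,\dots$
> $$x_n=J_{U_nB}z_n,\qquad y_n=J_{U_nA}(2x_n-z_n-U_nr_n),\qquad z_{n+1}=z_n+\lambda_n(y_n-x_n).$$

Here we set $u_n=U_n^{-1}(z_n-x_n)\in Bx_n$, so that (2) holds.

> **Algorithm 2** (rescaled SFDR). Given $u_0\in Bx_0$, for $n=0,1,\dots$ compute $y_n$ by (2), and set
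> $$x_{n+1}=J_{U_nB}(y_n+U_nu_n),\qquad u_{n+1}=u_n+U_n^{-1}(y_n-x_{n+1}).$$

With $U_n=\gamma U$ in Algorithm 1 and $U_n=\gamma_nU$ in Algorithm 2, these are the iterations of [5, Algorithms 1 and 6]. If $A=\partial f$, $B=\partial g$, $Q=0$ and $r_n=0$, then Algorithm 2 is ADMM for minimizing $f(y)+g(x)$ subject to $y=x$, with penalty operator $U_n^{-1}$.

### 3.2. A convergence theorem

We analyze a more general scheme, which involves auxiliary self-adjoint operators $M_n\succeq U_{n+1}$.

> **Algorithm 3** (stabilized SFDR). Run Algorithm 1 with its last update replaced by
> $$z_{n+1}=U_{n+1}M_n^{-1}\big(z_n+\lambda_n(y_n-x_n)\big).$$

**Theorem 5.** *Assume (3) and (4). Suppose that $U_n\preceq(1+\eta_n)M_n$ for a summable sequence $\eta_n\ge0$, and that the series*
$$\sum_n(M_n-U_{n+1})\qquad\text{and}\qquad\sum_n(U_{n+1}^{-1}-M_n^{-1})\tag{5}$$
*have partial sums that are bounded in norm. Then the sequence $(x_n,u_n)$ of Algorithm 3 converges weakly almost surely to a $\mathcal Z$-valued random vector.*

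*Proof.* Fix $(x^*,u^*)\in\mathcal Z$. The argument rests on two expansions whose cross terms do not depend on the metric:
$$F_U(z)=\|z-x^*\|^2_{U^{-1}}-2\langle z-x^*\mid u^*\rangle+\|u^*\|_U^2,\tag{6}$$
$$F_U(Uv)=\|v-u^*\|^2_U-2\langle v-u^*\mid x^*\rangle+\|x^*\|^2_{U^{-1}}.\tag{7}$$
Put $w_n=z_n+\lambda_n(y_n-x_n)$ and $M_n'=(1+\eta_n)M_n$. The operators $G_n=M_n'-U_n$ and $H_n=U_{n+1}^{-1}-M_n^{-1}$ are positive. We have
$$\begin{aligned}F_{M_n'}(w_n)&\le F_{U_n}(w_n)+\|u^*\|^2_{G_n},\\F_{M_n}(w_n)&\le(1+\eta_n)^2F_{M_n'}(w_n)+\eta_n(1+\eta_n)\|u^*\|^2_{M_n},\\F_{U_{n+1}}(z_{n+1})&\le F_{M_n}(w_n)+\|x^*\|^2_{H_n}.\end{aligned}\tag{8}$$
The first line follows from (6), since inversion reverses the order. The second follows from $\|a+\eta b\|^2\le(1+\eta)\|a\|^2+\eta(1+\eta)\|b\|^2$ in the norm $\|\cdot\|_{M_n^{-1}}$, with $a=w_n-x^*-M_n'u^*$ and $b=M_nu^*$. The third follows from (7) with $v=M_n^{-1}w_n$.

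By (5), the sequence $(M_n)$ is bounded. The identity
$$U_{n+1}-U_n=G_n-(M_n-U_{n+1})-\eta_nM_n$$
then shows that $\sum G_n$ has bounded partial sums. The three series of positive operators arising on the right converge strongly, and hence so does $(U_n)$. Moreover, all the additive terms in (8) are summable.

Let $X_n=F_{U_n}(z_n)=\Phi_n+2b_n$. Lemma 2, (4) and (8) give
$$\mathbf E_nX_{n+1}\le(1+\eta_n)^2\big(X_n-\varepsilon^2\delta_n+4\sigma_n^2\big)+\zeta_n,$$
where $\zeta_n\ge0$ is summable. By Lemma 1, almost surely $(X_n)$ converges and $\delta_n\to0$. Lemma 3 with $\tau=1$ completes the proof. ∎

**Corollary 6.** *Under (3) and (4), the conclusion of Theorem 5 holds for:*

(i) *Algorithm 1, if $U_n\preceq(1+\eta_n)U_{n+1}$ for a summable sequence $\eta_n\ge0$;*

(ii) *Algorithm 3 with $M_n=U_n$, if $(U_n)$ is decreasing;*

(iii) *Algorithm 3 with the entrywise maximum $M_n=\max\{U_n,U_{n+1}\}$, if $U_n=\operatorname{diag}(\gamma_{n,i})_i$ in a fixed orthonormal basis and $\sup_i\sum_n|\gamma_{n+1,i}-\gamma_{n,i}|<\infty$.*

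*Proof.* In (i), take $M_n=U_{n+1}$. In (ii), both series in (5) telescope. In (iii), their $i$th diagonal entries are at most a fixed multiple of $\sum_n|\gamma_{n+1,i}-\gamma_{n,i}|$. ∎

*Remark 7.* We relate these results to earlier work.

(i) The hypothesis of Corollary 6(i) is the metric condition of [7]. This gives the extension of the weak convergence result in [5, Theorem 4] asked for in [19, Remark 8].

(ii) For Algorithm 1 with increasing metrics and no noise, the proof gives the dimension-free bound $\Phi_n\le F_{U_0}(z_0)+\|u^*\|^2_{U_+-U_-}$.

(iii) Keeping $U_n^{-1}z$ fixed when the step decreases is the device of dual averaging [16] and stabilized mirror descent [9]. Algorithm 3 applies it to the Douglas-Rachford governing vector.

## 4. Lower bounds

Three monotone cases remain for the unmodified algorithms:

- **(a)** Algorithm 1 with decreasing metrics;
- **(b)** Algorithm 2 with decreasing metrics;
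- **(c)** Algorithm 2 with increasing metrics.

All our counterexamples use $r_n=Qx_n$ and $\lambda_n=1$.

### 4.1. Amplification on two subspaces

Let $\mathcal H=\mathcal G\times\mathcal G$, let $L$ be a bounded linear operator on $\mathcal G$, and take
$$B=N_{\mathcal G\times\{0\}},\qquad A=N_{\operatorname{gra}L},\qquad Q=\mu\,\mathrm{Id},\qquad U_n=S_n\oplus T_n.\tag{9}$$
If $L$ is invertible, then $\mathcal Z=\{(0,0)\}$. Write $x_n=(p_n,0)$, $u_n=(0,q_n)$ and $y_n=(p,Lp)$. Equation (2) reads
$$S_n^{-1}(p_n-p)-\mu p_n-L^*(q_n+T_n^{-1}Lp)=0.$$
Algorithm 2 sets $p_{n+1}=p$, and so it becomes
$$p_{n+1}=p_n-S_n(\mu p_n+L^*q_{n+1}),\qquad q_{n+1}=q_n+T_n^{-1}Lp_{n+1}.\tag{10}$$
Algorithm 1 performs (10) and then multiplies $q_{n+1}$ by $T_{n+1}^{-1}T_n$.

Suppose now that $\mathcal G$ is finite-dimensional, $(S_n,T_n)=(S,T)$, $L=hL_0$ and $\mu\in\{0,h^2\}$. One step of (10) is then a matrix $\mathrm{Id}+h\mathcal A+O(h^2)$, where $\mathcal A$ generates the flow
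$$\dot p=-SL_0^*q,\qquad\dot q=T^{-1}L_0p.\tag{11}$$
Thus the map given by $\lceil t/h\rceil$ steps converges, as $h\downarrow0$, to the time-$t$ map of (11).

**Proposition 8.** *Let $\kappa_1,\dots,\kappa_d>1$ and $c<\kappa_1\cdots\kappa_d$. In each of the cases (a)–(c), there are a problem (9) on $\mathbb R^{2d}$ with $\mu=0$ and $L$ invertible, diagonal metrics, an initial point and an index $n$ such that*
$$\Phi_0=1\qquad\text{and}\qquad\Phi_n\ge\|x_n\|^2>c.$$
*Of the diagonal entries of the metric, $d$ are always $1$, and the $i$th of the others switches once between $1$ and $\kappa_i$.*

*Proof.* We build a chain of weakly coupled oscillators. Switching the $j$th entry amplifies the $j$th oscillator and also tunes it to the next one, which then takes over its energy.

*Step 1: the problem.* For $0\le j\le d$, let $D_j=\operatorname{diag}(\kappa_1,\dots,\kappa_j,1,\dots,1)$. Put $\omega_1=1$ and $\omega_{i+1}=\omega_i/\sqrt{\kappa_i}$. For small $s>0$, let
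$$K=\Omega+sP,\qquad\Omega=\operatorname{diag}(\omega_1,\dots,\omega_d),$$
where $P$ has ones on the two diagonals adjacent to the main diagonal and zeros elsewhere. Then $K$ is invertible. During stage $j$ we use the following data and variables.

| cases | $L_0$ | $S$ | $T$ | $\phi$ | $\psi$ |
|---|---|---|---|---|---|
| (a), (b) | $KD_d^{-1/2}$ | $D_dD_j^{-1}$ | $\mathrm{Id}$ | $S^{-1/2}p$ | $-q$ |
| (c) | $K$ | $\mathrm{Id}$ | $D_j$ | $T^{1/2}q$ | $p$ |

In the first row $T$ is constant, so Algorithms 1 and 2 coincide. In both rows $\Phi=\|\phi\|^2+\|\psi\|^2$, and (11) is the norm-preserving flow
$$\dot\phi=K_j\psi,\qquad\dot\psi=-K_j^*\phi,\qquad K_j=D_j^{-1/2}K.\tag{12}$$
Passing from stage $j-1$ to stage $j$ multiplies the $j$th coordinate of $\phi$ by $\sqrt{\kappa_j}$ and changes nothing else.

*Step 2: transfer.* Fix $1\le j<d$. We have
$$K_jK_j^*=D_j^{-1}\Omega^2+sG+O(s^2),\qquad G=D_j^{-1/2}(\Omega P+P\Omega)D_j^{-1/2}.$$
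The $i$th diagonal entry of $D_j^{-1}\Omega^2$ is $\omega_{i+1}^2$ for $i\le j$, and $\omega_i^2$ for $i>j$. Hence $\omega_{j+1}^2$ is a double eigenvalue, with eigenspace $\operatorname{span}\{e_j,e_{j+1}\}$. The compression of $G$ to this space is
$$\begin{pmatrix}0&g\\g&0\end{pmatrix},\qquad g=\frac{\omega_j+\omega_{j+1}}{\sqrt{\kappa_j}}>0.$$
For an analytic family of symmetric matrices, the compression determines the first-order splitting of the eigenvalue. When its eigenvalues are simple, it also determines the limiting eigenvectors [12, Chapter II]. So, as $s\downarrow0$, the matrix $K_jK_j^*$ has eigenvalues $\nu_\pm^2$, with $\nu_\pm>0$, and unit eigenvectors $f_\pm$ satisfying
$$\nu_\pm^2=\omega_{j+1}^2\pm gs+O(s^2),\qquad f_\pm\to(e_j\pm e_{j+1})/\sqrt2.$$

Let $t_j$ be an integer multiple of $2\pi/\nu_+$ nearest to $\pi/(\nu_+-\nu_-)$. Then $\cos(t_j\nu_+)=1$ and $\cos(t_j\nu_-)\to-1$. The solution of (12) starting from $(e_j,0)$ therefore satisfies
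$$\phi(t_j)=\cos\big(t_j(K_jK_j^*)^{1/2}\big)e_j=\frac{f_+-f_-}{\sqrt2}+o(1)=e_{j+1}+o(1).$$
Here we used that the matrix cosine has norm at most one. Since the flow preserves the norm, $\psi(t_j)=o(1)$.

*Step 3: the schedule.* In cases (a) and (b), put $t_d=0$. In case (c), put $t_d=\pi/(2\omega_{d+1})$, so that the flow of stage $d$ sends $(e_d,0)$ to $(0,-e_d)+o(1)$.

Start from $(\phi,\psi)=(e_1,0)$. Perform one iteration in stage $0$, and then $\lceil t_j/h\rceil$ iterations in stage $j$, for $j=1,\dots,d$. Let $n$ be the total number of these iterations, and keep the metric of stage $d$ from then on.

For fixed $s$ and $h\downarrow0$, the state at time $n$ converges to the result of alternating the $d$ coordinate scalings with the $d$ flows. The flows are isometries and the scalings do not depend on $s$, so the errors from Step 2 remain $o(1)$. The last stage has $S=\mathrm{Id}$ in both rows. Hence $\Phi_n\ge\|x_n\|^2$ and
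$$\lim_{s\downarrow0}\lim_{h\downarrow0}\|x_n\|^2=\kappa_1\cdots\kappa_d.$$
It remains to choose first $s$ and then $h$ small enough. ∎

### 4.2. The determinant bound and the trace class criterion

**Theorem 9.** *Consider any one of the cases (a)–(c).*

(i) *If $U_+-U_-$ is of trace class, then, under (3) and (4), $(x_n,u_n)$ converges weakly almost surely to a $\mathcal Z$-valued random vector.*

(ii) *If $U_+-U_-$ is not of trace class, there are closed subspaces $V$ and $W$, metrics of the prescribed kind and an initial point such that, for $A=N_W$, $B=N_V$ and $Q=0$, we have $\mathcal Z=\{(0,0)\}$ and $\sup_n\|x_n\|=\infty$.*

(iii) *In cases (b) and (c) with $r_n=Qx_n$,*
$$\Phi_n\le\Delta\,\Phi_0\qquad\text{for all }n$$
*whenever $\Delta<\infty$. If $\dim\mathcal H=\infty$, then in neither case can $\Delta$ be replaced by a smaller constant, even for two subspaces and $Q=0$.*

*Proof.* Assume $U_-=\mathrm{Id}$.

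(i): Take $(\rho_n)$ from Lemma 4(i), so that $\sum(\rho_n-1)<\infty$. Case (a) follows from Corollary 6(i). For Algorithm 2, put
$$\Phi'_{n+1}=\|x_{n+1}-x^*\|^2_{U_n^{-1}}+\|u_{n+1}-u^*\|^2_{U_n}.$$
Since $y_n+U_nu_n=x_{n+1}+U_nu_{n+1}$ and $b_{n+1}\ge0$, we have $\Phi'_{n+1}\le F_{U_n}(y_n+U_nu_n)$. Lemma 2 with $\lambda=1$ gives
$$\mathbf E_n\Phi'_{n+1}\le\Phi_n-(1-\alpha)\delta_n-\theta g_n+2\sigma_n^2.\tag{13}$$
This inequality holds for arbitrary metrics in Problem 1. Here we also have $\Phi_{n+1}\le\rho_n\Phi'_{n+1}$. Lemma 1 and Lemma 3 with $\tau=0$ now give the result.

(ii): There are an orthonormal sequence $(e_i)$ and a nonincreasing sequence $k_i>0$ such that
$$\sum_ik_i=\infty,\qquad U_+\succeq\mathrm{Id}+\sum_ik_i\,e_i\otimes e_i.$$
Indeed, if $U_+-\mathrm{Id}$ is compact, use its eigenvectors. Otherwise its spectral subspace for some interval $[k,\infty[$ with $k>0$ is infinite-dimensional, and we take $k_i=k$.

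Since $\sum_ik_{2i}=\infty$, the even indices split into finite sets $I_1,I_2,\dots$ with $\prod_{i\in I_l}(1+k_i)>16^l$. Let $\mathcal H_l=\operatorname{span}\{e_{i-1},e_i\mid i\in I_l\}$. Apply Proposition 8 on $\mathcal H_l$ with $c=16^l$, letting the entry of $e_i$ switch between $1$ and $1+k_i$ for $i\in I_l$. Multiply the resulting initial point by $2^{-l}$.

On the orthogonal complement of all the $\mathcal H_l$, use the identity metric, the zero initial point, $V=\{0\}$, and $W$ equal to the whole complement. Now take the Hilbert direct sum of all these data. The metrics are monotone and lie between $\mathrm{Id}$ and $U_+$. Moreover, $\mathcal Z=\{(0,0)\}$ and $\Phi_0=\sum_l4^{-l}<\infty$. The iteration acts separately on the summands, so $\sup_n\|x_n\|\ge2^{-l}4^l$ for every $l$.

(iii): Without noise, (13) gives $\Phi_{n+1}\le\rho_n\Phi_n$, which proves the bound. Sharpness is trivial if $\Delta=1$. Otherwise let $c<\Delta$, and choose $d$ with $\prod_{i\le d}(1+k_i)>c$. Apply Proposition 8 to the span of the corresponding $d$ eigenvectors of $U_+-\mathrm{Id}$ and $d$ further orthonormal vectors, letting the entries of the eigenvectors switch. Treat the complement as in (ii). This gives $\Phi_n>c\,\Phi_0$ for some $n$. ∎

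*Remark 10.* Theorem 9 bears on several earlier results.

(i) Once Lemma 4 is available, part (i) is the usual argument for summable changes [10, 15]. The new assertions are necessity and the exact constant.

(ii) Kontogiorgis and Meyer [13] proved convergence of ADMM in finite dimension for nonincreasing penalty matrices that are bounded away from zero. Case (c) shows that this result does not extend to Hilbert spaces. Norm convergence of the penalties does not repair it: take $k_i=1/i$ and use Lemma 4(ii).

(iii) The rescaling in Algorithm 2 is the operator version of the fixed-point relocator of [1, 2], and it is the only relocator that does not depend on $A$. Indeed, the fixed points of the noise-free iteration with metric $U$ are the vectors $x+Uu$ with $(x,u)\in\mathcal Z$. Given $z$, put $x=J_{UB}z$ and $u=U^{-1}(z-x)$. For $A\colon y\mapsto y-x-u-Qx$, we have $\mathcal Z=\{(x,u)\}$. A relocator from $U$ to $U'$ must therefore send $z$ to $x+U'u$. So for increasing metrics, exact relocation can cause divergence, whereas the method without relocation converges.

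(iv) In case (a) of Proposition 8, recursion (10) is the variable metric proximal point method for the skew operator $(p,q)\mapsto(L^*q,-Lp)$. The same direct sum shows that the direction of the metric condition in [7] cannot be reversed, even for that method.

(v) Moving a state through successive orthogonal directions is familiar from counterexamples to norm convergence such as [11]. Energy exchange between tuned oscillators is classical. In Proposition 8 each change of metric both amplifies the state and triggers the next transfer, which is why the whole determinant is attained.

## 5. Strongly monotone inclusions

The rescaled form is used in [5, Section 4] with decreasing steps and a strongly monotone $Q$, that is,
$$\langle x-y\mid Qx-Qy\rangle\ge\mu\|x-y\|^2\qquad\text{for some }\mu>0.$$
In that setting the threshold moves from trace class to compactness.

**Theorem 11.**

(i) *Suppose that $U_+-U_-$ is compact, $Q$ is strongly monotone, and (3) holds. Then, in case (b), $\sum_n\|x_n-x^*\|^2<\infty$ almost surely.*

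(ii) *Suppose that $U_+-U_-$ is not compact. In each of the cases (a)–(c), there are an instance of Problem 1 with $A=N_W$, $B=N_V$ and $Q=\mu U_-^{-1}$, where $V,W$ are closed subspaces and $\mu>0$, metrics of the prescribed kind, and an initial point such that*
$$\limsup_{n\to\infty}\|x_n\|^{1/n}>1.$$

*Proof.* (i): Since $U_n\preceq U_{n-1}$,
$$\Phi_n\le\Phi_n'+\|U_n^{-1}-U_{n-1}^{-1}\|\,\|x_n-x^*\|^2.$$
The operator norm tends to $0$ by Lemma 4(ii). Since $g_n\ge\mu\|x_n-x^*\|^2$, inequality (13) gives, for all large $n$,
$$\mathbf E_n\Phi'_{n+1}\le\Phi'_n-\tfrac12\theta\mu\|x_n-x^*\|^2+2\sigma_n^2.$$
Lemma 1 yields the claim.

(ii): Assume $U_-=\mathrm{Id}$. There are $\kappa>1$ and an orthogonal projector $\Pi$ of infinite rank such that $U_+\succeq\mathrm{Id}+(\kappa-1)\Pi$. Identify the range of $\Pi$ with $\ell^2(\mathbb N)\times\ell^2(\mathbb N)$. On its complement, choose the metric, subspaces and initial point as in the proof of Theorem 9(ii). Use (9) with $L=h\,\mathrm{Id}$ and $\mu=h^2$. Condition (1) holds for small $h$.

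*The metrics.* Choose
$$1=c_0<c_1<c_2<c_3=\kappa\ \text{ in cases (a), (b)},\qquad\kappa=c_0>c_1>c_2>c_3=1\ \text{ in case (c)}.$$
For a large integer $k$, put
$$s=\frac1{4k-1},\qquad t=\frac{(4k-1)\pi}2,\qquad R=\begin{pmatrix}1&s\\s&1\end{pmatrix},\qquad D=\operatorname{diag}(c_1,c_2).$$
Let $h=t/m$, where the integer $m$ is chosen below. Stage $j\ge0$ consists of the indices $jm\le n<(j+1)m$. During this stage, set
$$S_n=c_0\mathrm{Id}\oplus D^{1/2}R^2D^{1/2}\oplus c_3\mathrm{Id},\qquad T_n=c_0\mathrm{Id}\oplus D\oplus c_3\mathrm{Id},$$
where the middle blocks act on coordinates $j$ and $j+1$.

Between consecutive stages, $T_n$ changes on three coordinates by the definite matrix $\operatorname{diag}(c_0-c_1,\,c_1-c_2,\,c_2-c_3)$. The change in $S_n$ is an $O(s)$ perturbation of this matrix on the same coordinates. We can therefore fix $k$ so large that the metrics are monotone in the required direction and lie between $\mathrm{Id}$ and $\kappa\,\mathrm{Id}$.

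*One stage.* Start from a state supported on coordinate $0$. By induction, the state at time $jm$ is supported on coordinates $0,\dots,j$. During stage $j$, coordinates $j$ and $j+1$ are decoupled from the rest. Hence the vectors $v_j=(p_{jm}(j),q_{jm}(j))$ satisfy
$$v_{j+1}=\Gamma_mv_j$$
for a real $2\times2$ matrix $\Gamma_m$ that does not depend on $j$.

On the two active coordinates, put $\phi=D^{-1/2}p$ and $\psi=D^{1/2}q$. The flow (11) becomes $\dot\phi=-R^2\psi$, $\dot\psi=\phi$. The matrix $tR$ has eigenvalues $2k\pi$ and $(2k-1)\pi$, with eigenvectors $(1,1)$ and $(1,-1)$. Thus $\sin(tR)=0$, and $\cos(tR)$ exchanges the two coordinates. The time-$t$ map therefore exchanges the two coordinates of both $\phi$ and $\psi$.

Let $a=\sqrt{c_2/c_1}$. For Algorithm 2 we obtain $\Gamma_m\to\operatorname{diag}(a,a^{-1})$ as $m\to\infty$, and $a\ne1$. Algorithm 1 also multiplies $q(j+1)$ by $c_2/c_1$ at the end of the stage. So in case (a) we obtain $\Gamma_m\to a\,\mathrm{Id}$, with $a>1$. In all three cases we can fix $m$ so large that (1) holds and $\Gamma_m$ has spectral radius $\rho>1$.

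*Growth.* Take a complex left eigenvector of $\Gamma_m$ for an eigenvalue of modulus $\rho$, and a real vector $v_0$ that it does not annihilate. Then $\|v_j\|\ge c\rho^j$ for some $c>0$.

The coordinate $q(j)$ vanishes at time $(j-1)m$. Summing the second equation of (10) over stage $j-1$, and including the final factor $c_2/c_1$ in case (a), gives
$$|q_{jm}(j)|\le t\max_{n\le jm}\|p_n\|.$$
Hence $(1+t)\max_{n\le jm}\|x_n\|\ge c\rho^j$ for every $j\ge1$, which proves (ii). ∎

When the ratio between the bounds is large enough, diagonal metrics suffice and the divergence can be checked by hand.

**Example 12.** In $\ell^2(\mathbb Z)$, minimize $\frac12\|x\|^2$ over $V\cap W$, where
$$V=\{x\mid x(2j)=x(2j-1)\ \forall j\},\qquad W=\{x\mid x(2j+1)=8x(2j)\ \forall j\}.$$
Take $A=N_W$, $B=N_V$ and $Q=\mathrm{Id}$. Let $U_n$ be diagonal, with entries $1/64$ at indices $i\le2n$ and $1$ elsewhere. This sequence is decreasing, and (1) holds with $U_+=\mathrm{Id}$ and $\beta=1$. Run Algorithm 2 without noise from $x_0=e_{-1}+e_0$ and $u_0=e_{-1}-e_0$.

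Suppose that $x_n$ and $u_n$ vanish beyond index $2n$, and that $x_n(2n)=-u_n(2n)=s$. On coordinates $(2n,2n+1)$, the argument of $J_{U_nA}$ is $(s,0)$. Minimizing $64(c-s)^2+(8c)^2$ over $c$ gives $y_n(2n+1)=4s$. On coordinates $(2n+1,2n+2)$, the map $J_{U_nB}$ then sends $(4s,0)$ to $(2s,2s)$. Hence $x_{n+1}$ and $u_{n+1}$ vanish beyond index $2n+2$, and
$$x_{n+1}(2n+2)=-u_{n+1}(2n+2)=2s.$$
By induction, $\|x_n\|\ge2^n$. By Corollary 6(ii), Algorithm 3 converges weakly on the same problem with the same metrics.

*Remark 13.* For strongly monotone $Q$ in cases (a) and (c), Theorems 9 and 11 show that trace class is sufficient and compactness is necessary. We have not determined the exact condition in these two cases.
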